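# Constructive Deep ReLU Approximation of Multivariate Holomorphic Maps with Optimal Size and Depth

Claude

*Autonomous unpublished manuscript*

**Abstract** Herrmann, Opschoor and Schwab construct, from $(n+1)^K$ possibly corrupted values of an analytic map $f:[-1,1]^K\to\mathbb R$, a deep ReLU network of size $O(n^{K+1})$ and depth $O(n\log n)$. Its $W^{1,\infty}$-error is exponentially small in $n$, up to a term due to the data error, and the data enter linearly and only in the output layer. For every $K\ge2$ we keep these properties, *reduce the size to $O(n^K)$ and the depth to $O(n/\log n)$*, and remove the logarithmic factors from the amplification of the data error. All three bounds are of optimal order for such constructions. In terms of the size $M$, the rate improves from $\exp(-bM^{1/(K+1)})$ to $\exp(-bKM^{1/K})$, with $b$ independent of $K$.

By letting the data enter one hidden layer, we also obtain *the exact asymptotic size* of continuous constructions. For maps bounded by one on the Bernstein polyellipse of parameter $\rho$ and accuracy $\varepsilon\to0$, it is $(1+o(1))(\log(1/\varepsilon)/\log\rho)^K/K!$.

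**Keywords** Deep ReLU neural networks, exponential convergence, constructive approximation, subdivision, widths

**Mathematics Subject Classification (2020)** 41A10 · 41A25 · 41A46 · 65D15 · 68T07

## 1 Introduction

Deep neural networks (DNNs) serve as surrogates for maps that are expensive to evaluate, such as parameter-to-solution maps of partial differential equations. Many of these maps are holomorphic. For them, the weights of an exponentially accurate DNN with rectified linear unit (ReLU) activation can be computed directly from function values, without minimizing a loss function. The present paper determines how large and how deep a DNN constructed in this way has to be.

### 1.1 Previous Work

Constructive approximation of analytic maps by networks with smooth activation goes back to Mhaskar [13]. For the ReLU, exponential convergence was derived from Yarotsky's product network [20] by E and Wang [7]. Opschoor, Schwab and Zech [15] obtained the rate $\exp(-bM^{1/(K+1)})$ in terms of the size $M$.

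Our starting point is the main result of Herrmann, Opschoor and Schwab [10, Proposition 3.5]. In the notation of Section 1.3, let $f\in\mathcal H_\rho$ and $1<\rho'<\rho$. From the values of an approximation $\breve f$ on the Clenshaw–Curtis grid with $(n+1)^K$ points, they construct a DNN $\Phi$ such that, for $l=0,1$,
$$\|f-\Phi\|_{W^{l,\infty}}\le C\big(\|f\|_\rho+\|f-\breve f\|_\infty\big)\rho'^{-n}+n^{2l}\big(\tfrac2\pi\log(n+1)+1\big)^K\|f-\breve f\|_\infty,$$
$$\operatorname{depth}(\Phi)\le cKn(1+\log(Kn)),\qquad \operatorname{size}(\Phi)\le cK^2(n+1)^{K+1}.$$
The hidden layers do not depend on the data. They emulate about $n^K$ Chebyšev polynomials, each at a cost of order $n$; see also [14]. To our knowledge, $n^{K+1}$ is the best published size bound for this class. The recent width–depth estimates of Lai, Sun and Wang [11] give $n^{K+1+\alpha}$ for any $\alpha>0$. Classical width arguments [6, 17] show only that order $n^K$ is necessary.

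Several known ideas enter our proofs.

- Products of matrices selected by the digits of the input were realized by ReLU DNNs in [5], for refinable functions. Tensor product versions, and versions based on reflections and exact switching, are in [8] and [2].
- Reading the digits in blocks of geometrically growing length is Brent's device for evaluating elementary functions [3].
- We shorten a trigonometric polynomial by windowing and aliasing, as is done in sparse Fourier transforms [9]. The operation also resembles the folding of Reed–Solomon codewords in [1]. The window is the maximally flat filter used in [4].
- Section 3.4 uses the splitting of Paterson and Stockmeyer [16].

### 1.2 Contributions

Our main result is Theorem 3.4. For fixed $K\ge2$, the same samples and the same error term $\rho'^{-n}$, it compares with [10] as follows.

| | [10, Proposition 3.5] | Theorem 3.4 |
|---|---|---|
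| size | $n^{K+1}$ | $n^K$ |
| depth | $n\log n$ | $n/\log n$ |
| data error factor in $L^\infty$ | $(\log n)^K$ | $1$ |
| data error factor in $W^{1,\infty}$ | $n^2(\log n)^K$ | $n^2$ |

The hidden layers remain independent of the data, and the output weights remain linear in the data. Every entry in the last column has a matching lower bound for such constructions (for the depth, among DNNs of polynomial size). On a sparse grid, both the size and the number of samples are at most $c^K\binom{n+K}K$.

The second result is Theorem 3.8. If one hidden layer may depend affinely on the data, then $(1+o(1))\binom{n+K}K$ weights suffice. This is optimal, including the leading constant, among all constructions whose weights depend continuously on $f$ (Corollary 4.2).

Both results rest on Proposition 3.3, which emulates a polynomial space to exponential accuracy with a bounded number of weights per degree of freedom. A polynomial is localized around the evaluation point in stages. In each coordinate, stage $k$ reads about $3^k$ binary digits of the point and then halves the number of coefficients. With binary digits this costs about $3^k(n/2^k)^K$, which is summable for $K\ge2$.

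A fast Fourier transform in the first stages would already cost $n^K\log n$. We show that permutations and two-term averages of nodal values suffice there. The DNN realizes the transpose of this linear process, so its hidden layers do not depend on the polynomial.

### 1.3 Notation

Let $\Omega=[-1,1]^K$. For a vector, $|\cdot|$ is the $\ell^1$-norm. The polynomials of total degree at most $n$ form the space $\mathbb P_n$, of dimension $\binom{n+K}K$. Those of degree at most $n_j$ in $x_j$ for each $j$ form $\mathbb Q_{\boldsymbol n}$. The tensor product Chebyšev polynomials are $T_{\boldsymbol k}$.

Let $\gamma(z)=(z+z^{-1})/2$ and $\mathcal E_\rho=\{\gamma(z):1\le|z|\le\rho\}$. The space $\mathcal H_\rho$ consists of all $f:\Omega\to\mathbb R$ that extend holomorphically to $\mathcal E_\rho^K$. Its norm is $\|f\|_\rho=\max_{\mathcal E_\rho^K}|f|$, and its closed unit ball is $\mathcal A_\rho$.

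We write $\|\cdot\|_\infty$ for the supremum norm and $\|g\|_\Gamma=\max_\Gamma|g|$ for a finite set $\Gamma$. The $W^{l,\infty}$-norm is the largest $L^\infty$-norm of a weak derivative of order at most $l$. Unless stated otherwise, $c$ denotes absolute constants, and $C$ denotes constants depending only on $K,\rho,\rho'$.

### 1.4 Outline

Section 2 provides polynomial approximations from corrupted samples. Section 3 contains the DNN constructions, and Section 4 the lower bounds. Section 5 concludes. The univariate localization scheme is constructed in Appendix A.

## 2 Polynomial Approximation from Corrupted Samples

The tools in this section are classical. We derive them in the form needed later.

### 2.1 Chebyšev Expansion

**Lemma 2.1** *Let $K\ge1$ and $1<\rho_1<\rho$.*

*(i) For $f\in\mathcal H_\rho$ and $d\in\mathbb N_0$ there is $q\in\mathbb P_d$ with $\|f-q\|_{W^{1,\infty}}\le C(K,\rho,\rho_1)\rho_1^{-d}\|f\|_\rho$.*

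*(ii) Every $p\in\mathbb P_n$ satisfies $\|p\|_\rho\le\rho^n\|p\|_\infty$.*

*Proof* The Chebyšev coefficients satisfy $|f_{\boldsymbol k}|\le2^K\rho^{-|\boldsymbol k|}\|f\|_\rho$ by [10, Lemma 2.1]. Also, $\|T_{\boldsymbol k}\|_{W^{1,\infty}}\le|\boldsymbol k|^2$ for $\boldsymbol k\ne0$. Summation over $|\boldsymbol k|>d$ gives (i).

For (ii), let $|w_1|=\dots=|w_K|=1$. Then $\zeta^np(\gamma(\zeta w_1),\dots,\gamma(\zeta w_K))$ is a polynomial in $\zeta$. It is bounded by $\|p\|_\infty$ on the unit circle, hence also at $\zeta=1/\rho$. This proves the bound on $(\partial\mathcal E_\rho)^K$, and the maximum principle extends it to $\mathcal E_\rho^K$. ∎

### 2.2 Filtered Interpolation on Tensor and Sparse Grids

Let $\Gamma_n=\{\cos(j\pi/n):0\le j\le n\}$ and $\vartheta\in(0,1)$. Choose a smooth $\chi:\mathbb R^K\to\mathbb R$, even in each variable, with $\chi(\boldsymbol\xi)=1$ for $|\boldsymbol\xi|\le\vartheta$ and $\chi(\boldsymbol\xi)=0$ for $|\boldsymbol\xi|\ge1$. Put $v_n(\boldsymbol\theta)=\sum_{\boldsymbol\nu\in\mathbb Z^K}\chi(\boldsymbol\nu/n)e^{\mathrm i\boldsymbol\nu\cdot\boldsymbol\theta}$ and
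$$(V_ng)(\cos\boldsymbol\theta)=(2n)^{-K}\sum_{\boldsymbol j\in\{0,\dots,2n-1\}^K}g(\cos(\boldsymbol j\pi/n))\,v_n(\boldsymbol\theta-\boldsymbol j\pi/n).$$
The right-hand side is even in each variable and has frequencies $|\boldsymbol\nu|<n$, so $V_ng\in\mathbb P_n$. The aliases of a frequency with $|\boldsymbol\nu|\le\vartheta n$ have norm greater than $n$, so $V_n$ reproduces $\mathbb P_{\lfloor\vartheta n\rfloor}$.

Poisson summation gives $|v_n(\boldsymbol\theta)|\le C(\chi)n^K(1+n\operatorname{dist}(\boldsymbol\theta,2\pi\mathbb Z^K))^{-K-1}$. Therefore
$$\|V_ng\|_\infty\le C(\chi)\|g\|_{\Gamma_n^K}.\tag{2.1}$$

Now let $n\ge K\ge2$ and $1<\rho'<\rho$. We use two designs. Each consists of a grid $\Gamma$, an operator $S$, and numbers $m$ and $\mathcal N$.

**Tensor design.** Fix $\vartheta\in(\log\rho'/\log\rho,1)$. Set $\Gamma=\Gamma_n^K$, $S=V_n$, $m=n+1$ and $\mathcal N=(n+1)^K$.

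**Sparse design.** Set $m=\lceil n/K\rceil+2$ and $\mathcal N=\binom{n+K}K$. Let $U_0=0$. For $a\ge1$ let $U_a$ be the univariate operator $V_{2am}$ with filter parameter $1/2$. Following Smolyak [18], put
$$S=\sum_{\boldsymbol a}\bigotimes_{j=1}^K(U_{a_j}-U_{a_j-1}),\qquad\Gamma=\bigcup_{\boldsymbol a}\prod_{j=1}^K\Gamma_{2a_jm},$$
where $\boldsymbol a$ runs over the vectors of positive integers with $|\boldsymbol a|\le2K$.

In both cases $m\ge2+n/K$. Also $m^K\le3^K\mathcal N$, because $(1+n/K)^K\le\binom{n+K}K$.

**Lemma 2.2** *For either design, $|\Gamma|\le72^K\mathcal N$. The operator $S$ is a sum of at most $4^K$ linear operators $S_{\boldsymbol a}$ with $\|S_{\boldsymbol a}g\|_\infty\le C\|g\|_\Gamma$. Each $S_{\boldsymbol a}$ maps into a space $\mathbb Q_{\boldsymbol n}$ with $m\le n_j\le12n$ and $\prod_jn_j\le(4m)^K$. For $f\in\mathcal H_\rho$, $\breve f:\Gamma\to\mathbb R$ and $l=0,1$,*
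$$\|f-S\breve f\|_{W^{l,\infty}}\le C\big(\rho'^{-n}\|f\|_\rho+n^{2l}\|f-\breve f\|_\Gamma\big).\tag{2.2}$$

*Proof* For the tensor design take one term and $n_j=m$.

The sparse design has $\binom{2K}K\le4^K$ terms. Here $n_j=2a_jm\le2(K+1)\cdot4n/K\le12n$, and $\prod_ja_j\le2^K$ by the inequality of arithmetic and geometric means. Thus $\prod_jn_j\le(4m)^K$ and $|\Gamma|\le4^K(6m)^K\le72^K\mathcal N$. The norm bounds follow from (2.1).

The sparse operator reproduces $\mathbb P_n$. Indeed, let $|\boldsymbol\nu|\le n$ and $a_j^*=\max\{1,\lceil\nu_j/m\rceil\}$, so that $|\boldsymbol a^*|\le2K$. Only the terms with $\boldsymbol a\le\boldsymbol a^*$ contribute to $S\boldsymbol x^{\boldsymbol\nu}$, and they telescope to $\boldsymbol x^{\boldsymbol\nu}$.

With $\vartheta$ as in the tensor design, choose $\rho_1<\rho$ such that $\rho_1^\vartheta>\rho'$. Take $q$ from Lemma 2.1 with $d=\lfloor\vartheta n\rfloor$. For both designs, $f-S\breve f=(f-q)+S(q-\breve f)$. Markov's inequality gives $\|Sg\|_{W^{l,\infty}}\le Cn^{2l}\|g\|_\Gamma$. Since $n^2\rho_1^{-d}\le C\rho'^{-n}$, we obtain (2.2). ∎

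## 3 Constructive DNN Approximation of Optimal Size and Depth

### 3.1 ReLU DNNs and Cascades

Let $\sigma(y)=\max\{0,y\}$. As in [10], a DNN is an alternating composition of affine maps and componentwise applications of $\sigma$, beginning and ending with an affine map. There are no skip connections. The *depth* is the number of hidden layers, and the *size* is the number of nonzero weights and biases.

A layer *stores* a number $y$ if it contains the neurons $\sigma(y)$ and $\sigma(-y)$. Passing a stored number to the next layer costs four weights.

For integers $r\ge1$ and $0\le i<r$, define $\iota_{r,i}:[0,1]\to[i/r,(i+1)/r]$ by
$$\iota_{r,i}(t)=(i+t)/r\quad(i\text{ even}),\qquad\iota_{r,i}(t)=(i+1-t)/r\quad(i\text{ odd}).$$
These are the inverse branches of the zigzag map
$$Z_r(t)=r\sigma(t)+2r\sum_{i=1}^{r-1}(-1)^i\sigma(t-i/r),\qquad t\in[0,1].\tag{3.1}$$

Below, a vector encodes a function on an interval. Its coordinates are numbered from $0$, and coordinates $0$ and $1$ hold the values at the two endpoints. The corresponding unit vectors are $e_0,e_1$.

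**Definition 3.1** A *step* of radix $r\ge1$ is a family of real matrices $B_0,\dots,B_{r-1}$ of the same format with the following properties.

(a) Each column of each $B_i$ has at most four nonzero entries, and these lie in $[-1,1]$.

(b) There are vectors $\lambda_\tau$, $\tau\in\{0,1/r,\dots,1\}$, with $\lambda_0=e_0$ and $\lambda_1=e_1$, such that $B_i^\top e_v=\lambda_{\iota_{r,i}(v)}$ for all $i$ and $v\in\{0,1\}$.

A *cascade* is a sequence of steps $(B_{\ell,i})_{0\le i<r_\ell}$, $\ell=1,\dots,J$, with matching dimensions. For a digit sequence $\boldsymbol i=(i_1,\dots,i_J)$ we set
$$B_{\boldsymbol i}=B_{J,i_J}\cdots B_{1,i_1},\qquad\iota_{\boldsymbol i}=\iota_{r_1,i_1}\circ\dots\circ\iota_{r_J,i_J}.$$

Condition (b) says that adjacent subintervals receive exactly the same value at their common endpoint, and that this value is never changed later. The next lemma is proved in Appendix A.

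**Lemma 3.2** *Let $\kappa\ge1$, $n\ge3^\kappa$ and $\beta\ge6$ be integers. There are a cascade, divided into $\kappa$ consecutive stages, and a linear map $E$ from the univariate polynomials of degree at most $n$ into its initial space, with the following properties.*

*(i) The product of all radices is $2^L$, where $L=\beta(3^\kappa-1)+\kappa$.*

*(ii) For all such polynomials $p$, all digit sequences $\boldsymbol i$ and $v\in\{0,1\}$,*
$$|(B_{\boldsymbol i}Ep)_v-p(\iota_{\boldsymbol i}(v))|\le2^{-2\beta n}\|p\|_{L^\infty(0,1)}.$$

*(iii) In stage $k$, all dimensions are at most $cn2^{-k}$, the sum of the radices is at most $c\beta3^k2^{k/3}$, and the number of steps is at most $c(\beta3^k/k+\log n)$.*

### 3.2 ReLU DNN Emulation of Tensor Product Polynomial Spaces

**Proposition 3.3** *Let $K\ge2$. Let $m,n_1,\dots,n_K,s$ be integers with $3\le m\le n_j\le s$ and $s\ge K$. There are a DNN $\Psi$ and a linear map $E=E_1\otimes\dots\otimes E_K$ on $\mathbb Q_{\boldsymbol n}$, where $E_j$ maps into a space of dimension at most $cn_j$, such that*
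$$\|p-\langle Ep,\Psi\rangle\|_{W^{1,\infty}(\Omega)}\le2^{-s}\|p\|_\infty\qquad\text{for all }p\in\mathbb Q_{\boldsymbol n},$$
$$\operatorname{depth}(\Psi)\le\frac{cKs}{\log m},\qquad\operatorname{size}(\Psi)\le c^K\frac sm\prod_{j=1}^Kn_j+c\Big(\frac{Ks}{\log m}\Big)^2.$$
*The last hidden layer of $\Psi$ stores its output.*

*Proof* We first define a piecewise affine map, then estimate the error, and finally realize the map by a DNN. We work on $[0,1]^K$, since the substitution $t_j=(x_j+1)/2$ does not increase the $W^{1,\infty}$-norm.

**Step 1.** Put $\kappa=\lfloor\log_3m\rfloor$ and $\beta=\lceil27s/m\rceil$. Lemma 3.2 with $n=n_j$ gives a cascade and a map $E_j$ for each coordinate $j$. Since $m/3<3^\kappa\le m$,
$$6s\le\tfrac29\beta m\le L\le\tfrac32\beta m.\tag{3.2}$$

Arrange all steps in one sequence $\ell=1,\dots,J$: first stage 1 of coordinates $1,\dots,K$, then stage 2 of coordinates $1,\dots,K$, and so on. Let $\mathbb R^{D_\ell}$ be the tensor product of the $K$ spaces reached after step $\ell$.

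Suppose step $\ell$ belongs to coordinate $j$ and has radix $r=r_\ell$. Let $A_{\ell,i}:\mathbb R^{D_\ell}\to\mathbb R^{D_{\ell-1}}$ act as $B_{\ell,i}^\top$ on the $j$th factor and as the identity on the others. Let $\mathcal Z_\ell$ apply $Z_r$ to the $j$th coordinate of $\boldsymbol t$.

For $\boldsymbol v\in\{0,1\}^K$ define
$$\phi_{\boldsymbol v}(\boldsymbol t)=\sigma\Big(\min_{j:v_j=1}t_j-\max_{j:v_j=0}t_j\Big),\qquad\min\emptyset=1,\quad\max\emptyset=0.$$
These are the nodal basis functions of the triangulation of $[0,1]^K$ into the simplices $t_{\pi(1)}\ge\dots\ge t_{\pi(K)}$. Set $F_J=\sum_{\boldsymbol v}\phi_{\boldsymbol v}\,e_{v_1}\otimes\dots\otimes e_{v_K}$, and recursively
$$F_{\ell-1}(\boldsymbol t)=A_{\ell,i}F_\ell(\mathcal Z_\ell\boldsymbol t)\qquad\text{if }t_j\in[i/r,(i+1)/r].\tag{3.3}$$

We claim that each $F_\ell$ is well defined and continuous, and has the following *face property*: if $t_{j'}=v\in\{0,1\}$, then $F_\ell(\boldsymbol t)$ is the tensor product of $e_v$ in position $j'$ with a tensor in the other positions.

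This holds for $F_J$, because $\phi_{\boldsymbol v}$ vanishes where $t_{j'}=1-v_{j'}$. Assume it for $F_\ell$. At $t_j=i/r$ we have $Z_r(t_j)=v\in\{0,1\}$, so $F_\ell(\mathcal Z_\ell\boldsymbol t)$ has the factor $e_v$ in position $j$. By Definition 3.1(b), each applicable branch of (3.3) replaces this factor by the same vector $\lambda_{i/r}$. Hence the branches agree, and $F_{\ell-1}$ has the face property in coordinate $j$. The other coordinates inherit it from $F_\ell$. This proves the claim.

**Step 2.** Let $\|p\|_\infty\le1$, $h=2^{-L}$ and $\eta=2^{-2\beta m}$. Digit sequences $\boldsymbol i_1,\dots,\boldsymbol i_K$ determine a cube of side $h$, with local coordinates $\hat{\boldsymbol t}$ given by $t_j=\iota_{\boldsymbol i_j}(\hat t_j)$. On this cube, (3.3) yields
$$\langle Ep,F_0(\boldsymbol t)\rangle=\sum_{\boldsymbol v}y_{\boldsymbol v}\phi_{\boldsymbol v}(\hat{\boldsymbol t}),\qquad y_{\boldsymbol v}=(\mu_1\otimes\dots\otimes\mu_K)p,\tag{3.4}$$
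where $\mu_j(q)=(B_{\boldsymbol i_j}E_jq)_{v_j}$.

By Lemma 3.2(ii), $\mu_j$ differs from evaluation at $\iota_{\boldsymbol i_j}(v_j)$ by a functional of norm at most $\eta$. With respect to supremum norms, a tensor product of functionals has norm at most the product of their norms, as one sees by applying them to one variable at a time. Thus $y_{\boldsymbol v}$ differs from the value of $p$ at the corresponding vertex by at most $(1+\eta)^K-1\le2K\eta$.

On each simplex, the function (3.4) is a convex combination of the $y_{\boldsymbol v}$. Each of its partial derivatives is a difference quotient of the $y_{\boldsymbol v}$ along an edge of the cube. By Markov's inequality, all first and second derivatives of $p$ are bounded by $4s^4$. The mean value theorem, (3.2), $K\le s$ and $s^5\le2^{3s}$ give
$$\|p-\langle Ep,F_0\rangle\|_{W^{1,\infty}}\le4K\eta/h+4Ks^4h\le4s2^{-13s}+4s^52^{-6s}\le2^{-s}.$$

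**Step 3.** We realize $F_0$ exactly. Each row of $A_{\ell,i}$ has at most four nonzero entries, all in $[-1,1]$. In the maximum norms we therefore have $\operatorname{Lip}(F_J)\le2$ and $\operatorname{Lip}(F_{\ell-1})\le4r_\ell\operatorname{Lip}(F_\ell)$.

Put $\Lambda=4^{J+1}2^{KL}$. For step $\ell$ and $0<i<r$, let
$$u_i(\boldsymbol t)=(A_{\ell,i}-A_{\ell,i-1})F_\ell(\mathcal Z_\ell\boldsymbol t),\qquad\tau_i=t_j-i/r.$$
The map $u_i$ is $\Lambda$-Lipschitz, and it vanishes where $\tau_i=0$ by Step 1. Its components are thus bounded by $\Lambda|\tau_i|$. Consequently $\sigma(u_i+\Lambda\tau_i)-\Lambda\sigma(\tau_i)$, taken componentwise, equals $u_i$ for $\tau_i\ge0$ and $0$ for $\tau_i\le0$. Telescoping gives
$$F_{\ell-1}(\boldsymbol t)=A_{\ell,0}F_\ell(\mathcal Z_\ell\boldsymbol t)+\sum_{i=1}^{r-1}\big[\sigma(u_i(\boldsymbol t)+\Lambda\tau_i)-\Lambda\sigma(\tau_i)\big].\tag{3.5}$$
If $t_j$ and $F_\ell(\mathcal Z_\ell\boldsymbol t)$ are stored, then two more layers with at most $cr_\ell D_{\ell-1}$ weights store $F_{\ell-1}(\boldsymbol t)$.

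The DNN $\Psi$ has three parts.

1. It computes $\boldsymbol t^0=\boldsymbol t$ and $\boldsymbol t^\ell=\mathcal Z_\ell\boldsymbol t^{\ell-1}$ by (3.1), with two layers and $cr_\ell$ weights per step.
2. It computes $F_J(\boldsymbol t^J)$ by successive minima and maxima, with $cK$ layers and $cK^22^K$ weights.
3. It computes $F_{\ell-1}(\boldsymbol t^{\ell-1})$ for $\ell=J,\dots,1$ by (3.5).

Since $J\ge K$, the depth is at most $cJ$. Each step changes one coordinate, so the points $\boldsymbol t^\ell$ involve at most $K+J$ numbers. Passing these through all layers costs at most $cJ^2$ weights.

By Lemma 3.2(iii), and because $\beta3^\kappa\le28s$ and $\log^3s\le cs$,
$$J\le cK\Big(\frac{\beta3^\kappa}\kappa+\kappa\log s\Big)\le\frac{cKs}{\log m}.$$
In stage $k$ we have $D_{\ell-1}\le c^K2^{-kK}\prod_jn_j$. Hence
$$\sum_\ell r_\ell D_{\ell-1}\le c^KK\beta\prod_jn_j\sum_{k\ge1}\Big(\frac{3\cdot2^{1/3}}{2^K}\Big)^k.\tag{3.6}$$
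Since $3\cdot2^{1/3}<4$, the series is bounded uniformly for $K\ge2$. Together with $\beta\le28s/m$, this proves the size bound. ∎

### 3.3 Approximation of Holomorphic Maps with Fixed Hidden Layers

**Theorem 3.4** *Let $n\ge K\ge2$ and $1<\rho'<\rho$. Take either*

- *the Clenshaw–Curtis grid $\Gamma=\Gamma_n^K$, with $\mathcal N=(n+1)^K$, or*
- *the sparse grid $\Gamma$ of Section 2.2, with $\mathcal N=\binom{n+K}K$ and $|\Gamma|\le72^K\mathcal N$.*

*For all data $\breve f:\Gamma\to\mathbb R$ there is a ReLU DNN $\Phi_n^{\breve f}$ such that, for every $f\in\mathcal H_\rho$,*
$$\begin{aligned}\|f-\Phi_n^{\breve f}\|_{L^\infty(\Omega)}&\le C\big(\rho'^{-n}\|f\|_\rho+\|f-\breve f\|_\Gamma\big),\\ \|f-\Phi_n^{\breve f}\|_{W^{1,\infty}(\Omega)}&\le C\big(\rho'^{-n}\|f\|_\rho+n^2\|f-\breve f\|_\Gamma\big),\end{aligned}$$
$$\operatorname{depth}(\Phi_n^{\breve f})\le\frac{c_\rho Kn}{\log(2+n/K)},\qquad\operatorname{size}(\Phi_n^{\breve f})\le c_\rho^K\,\mathcal N.$$
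*Here $C=C(K,\rho,\rho')$, and $c_\rho$ depends only on $\rho$. The hidden layers do not depend on $\breve f$, and the output weights depend linearly on $\breve f$.*

Since $\binom{n+K}K\le(2en/K)^K$, the sparse design with exact data gives
$$\|f-\Phi_n^f\|_{W^{1,\infty}}\le C\|f\|_\rho\exp\Big(-bK\operatorname{size}(\Phi_n^f)^{1/K}\Big),\qquad b=\frac{\log\rho'}{2ec_\rho}.\tag{3.7}$$

*Proof of Theorem 3.4.* Let $s=\lceil n\max\{12,\log_2\rho\}\rceil$. For each operator $S_{\boldsymbol a}$ of Lemma 2.2, apply Proposition 3.3 to the associated space $\mathbb Q_{\boldsymbol n}$. This gives $\Psi_{\boldsymbol a}$ and $E_{\boldsymbol a}$. Equalize the depths by passing the input through additional initial layers, place the networks in parallel, and set
$$\Phi_n^{\breve f}=\sum_{\boldsymbol a}\langle E_{\boldsymbol a}S_{\boldsymbol a}\breve f,\Psi_{\boldsymbol a}\rangle.$$
The output weights are the entries of $\pm E_{\boldsymbol a}S_{\boldsymbol a}\breve f$, and no other weight depends on the data. We have
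$$\|S\breve f-\Phi_n^{\breve f}\|_{W^{1,\infty}}\le2^{-s}\sum_{\boldsymbol a}\|S_{\boldsymbol a}\breve f\|_\infty\le C\rho^{-n}\big(\|f\|_\rho+\|f-\breve f\|_\Gamma\big).$$
Together with (2.2), this gives the error bounds.

The depth bound follows from $m\ge2+n/K$. For the size, note that $s\le c_\rho Km$. Each of the at most $4^K$ networks, including its additional layers and output weights, has size at most
$$c^K\frac sm(4m)^K+c(Ks)^2\le c_\rho^Km^K.$$
Here we used $K\ge2$ and enlarged $c_\rho$. Finally, $m^K\le3^K\mathcal N$. ∎

*Remark 3.5* Holomorphy enters only through the polynomial approximation error. For every continuous $f$, the same proof gives
$$\|f-\Phi_n^{\breve f}\|_\infty\le C\Big(\inf_{q\in\mathbb P_{\lfloor\vartheta n\rfloor}}\|f-q\|_\infty+\rho^{-n}\|f\|_\infty+\|f-\breve f\|_\Gamma\Big).$$

*Remark 3.6* For fixed $K,\rho,\rho'$ and $\|\breve f\|_\Gamma\le1$, arithmetic with $O(n)$ bits preserves the $L^\infty$-bound up to an additional $\rho^{-n}$. To see this, let the network compute $F_\ell/\Lambda$, so that (3.5) holds with $1$ in place of $\Lambda$. All hidden weights are then $O(n)$. The output weights are $2^{O(n)}$, by Lemma A.1 and $\Lambda=2^{O(n)}$. Each hidden layer amplifies values and perturbations by at most $n^{O(1)}$, and there are $O(n/\log n)$ layers. Errors of at most $2^{-q}$ in all nonzero weights and all neurons thus change the output by at most $2^{O(n)-q}$.

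### 3.4 Approximation with One Weight per Coefficient

We now let the data enter a hidden layer. We need a higher-radix version of the product network of [20]; compare [12].

**Lemma 3.7** *For integers $r\ge2$ and $d\ge1$ there is a DNN $\tilde\times$ of depth at most $cd$ and size at most $crd$ with $\|uv-\tilde\times(u,v)\|_{W^{1,\infty}([-1,1]^2)}\le2r^{-d}$.*

*Proof* Let $g(t)=t(1-t)$, and let $g_r$ be its piecewise linear interpolant at the points $i/r$. Then $g=g_r+r^{-2}g\circ Z_r$ on $[0,1]$. Writing $Z_r^k$ for iterates, we get
$$g-\sum_{k=0}^{d-1}r^{-2k}g_r\circ Z_r^k=r^{-2d}g\circ Z_r^d.$$
The right-hand side is bounded by $r^{-2d}/4$, and its derivative by $r^{-d}$. The sum is computed with $cd$ layers and $crd$ weights. Insert it for $g$ in the identity $uv=4g\big(\frac{2+u-v}4\big)-4g\big(\frac{2+u+v}4\big)$. ∎

**Theorem 3.8** *Let $K\ge2$, $1<\rho'<\rho$, $n\ge\max\{K,4\}$ and $\Gamma=\Gamma_n^K$. For all data with $\|\breve f\|_\Gamma\le1$ there is a ReLU DNN $\hat\Phi_n^{\breve f}$ such that, for $f\in\mathcal H_\rho$ and $l=0,1$,*
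$$\|f-\hat\Phi_n^{\breve f}\|_{W^{l,\infty}(\Omega)}\le C\big(\rho'^{-n}(1+\|f\|_\rho)+n^{2l}\|f-\breve f\|_\Gamma\big),$$
$$\operatorname{depth}(\hat\Phi_n^{\breve f})\le\frac{Cn}{\log n},\qquad\operatorname{size}(\hat\Phi_n^{\breve f})\le\binom{n+K}K+C\Big(n^{K-1/10}+\frac{n^2}{\log^2n}\Big).$$
*Only one layer depends on $\breve f$, and its weights and biases are affine functions of $\breve f$.*

*Proof* Let $p=V_n\breve f\in\mathbb P_n$ be the polynomial of the tensor design, so that $\|p\|_\infty\le C$. By (2.2), it suffices to emulate $p$ with $W^{1,\infty}$-error $C\rho^{-n}$. In this proof, $m=\lceil n^{3/5}\rceil$ and $s=\lceil C_0n\rceil$, with a constant $C_0$ chosen in Step 2.

**Step 1.** Apply Proposition 3.3 with all $n_j=m$, and put $X_{\boldsymbol\mu}=\langle E\boldsymbol x^{\boldsymbol\mu},\Psi\rangle$ for $\boldsymbol\mu\in\{0,\dots,m\}^K$. Then $\|X_{\boldsymbol\mu}-\boldsymbol x^{\boldsymbol\mu}\|_{W^{1,\infty}}\le2^{-s}$, and in particular $|X_{\boldsymbol\mu}|\le2$.

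Since $E$ is a tensor product, all $X_{\boldsymbol\mu}$ result from $\Psi$ by applying an $(m+1)\times O(m)$ matrix in each of the $K$ directions. They are therefore the outputs of a DNN $X$ of depth at most $Cn/\log n$ and size at most
$$C\big(nm^{K-1}+m^{K+1}+n^2/\log^2n\big).\tag{3.8}$$

Put $y_j=x_j^m/2$. Division of the exponents by $m$ gives
$$p=\sum_{\boldsymbol a}\boldsymbol y^{\boldsymbol a}p_{\boldsymbol a},\qquad p_{\boldsymbol a}=\sum_{\boldsymbol\mu\in\{0,\dots,m-1\}^K}p_{\boldsymbol a,\boldsymbol\mu}\boldsymbol x^{\boldsymbol\mu},$$
where $\boldsymbol a\in\{0,\dots,\lfloor n/m\rfloor\}^K\subset\{0,\dots,m\}^K$. The number $p_{\boldsymbol a,\boldsymbol\mu}$ is $2^{|\boldsymbol a|}$ times the coefficient of $\boldsymbol x^{m\boldsymbol a+\boldsymbol\mu}$ in $p$. Hence at most $\binom{n+K}K$ of these numbers are nonzero.

The Chebyšev coefficients of $p$ are bounded by $2^K\|p\|_\infty$, and the monomial coefficients of $T_{\boldsymbol k}$ have $\ell^1$-norm at most $3^{|\boldsymbol k|}$. Thus $\sum|p_{\boldsymbol a,\boldsymbol\mu}|\le H:=Cn^K6^n$. Define
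$$z_{\boldsymbol a}=\frac1{2H}\sum_{\boldsymbol\mu}p_{\boldsymbol a,\boldsymbol\mu}X_{\boldsymbol\mu}(\boldsymbol x),\qquad Y_{\boldsymbol a}=\tfrac12X_{\boldsymbol a}(\tilde{\boldsymbol y}),\qquad\hat\Phi_n^{\breve f}=4H\sum_{\boldsymbol a}\tilde\times(Y_{\boldsymbol a},z_{\boldsymbol a}).$$
Here $\tilde y_j$ is half the output of $X$ that approximates $x_j^m$. The network $\tilde\times$ is from Lemma 3.7, with $r=\lceil n^{1/10}\rceil$ and $d=\lceil(s+1)/\log_2r\rceil$. All of $\tilde y_j$, $Y_{\boldsymbol a}$ and $z_{\boldsymbol a}$ lie in $[-1,1]$.

**Step 2.** Let $G$ be smooth on a cube, and let $g,\tilde g$ map $\Omega$ into that cube. Suppose that $\|G-\tilde G\|_{W^{1,\infty}}\le\delta$ and $\|g-\tilde g\|_{W^{1,\infty}}\le\delta'\le1$. Then
$$\|\tilde G\circ\tilde g-G\circ g\|_{W^{1,\infty}}\le C(1+\|g\|_{W^{1,\infty}})(\delta+\|G\|_{W^{2,\infty}}\delta').$$
Indeed, the Lipschitz constant of $(\tilde G-G)\circ\tilde g$ is at most the product of the two Lipschitz constants, and the chain rule applies to $G\circ\tilde g-G\circ g$.

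A first application gives $\|Y_{\boldsymbol a}-\boldsymbol y^{\boldsymbol a}/2\|_{W^{1,\infty}}\le Cn^32^{-s}$. Moreover, $\|z_{\boldsymbol a}-p_{\boldsymbol a}/(2H)\|_{W^{1,\infty}}\le2^{-s}$. A second application, followed by summation over $\boldsymbol a$, gives
$$\|p-\hat\Phi_n^{\breve f}\|_{W^{1,\infty}}\le CHn^{K+4}2^{-s}.$$
This is at most $C\rho^{-n}$ if $C_0$ is large enough.

**Step 3.** Let the first copy of $X$ end in the neurons $\sigma(2+X_{\boldsymbol\mu})=2+X_{\boldsymbol\mu}$. The next layer stores $\tilde{\boldsymbol y}$ and contains the neurons $\sigma(1+z_{\boldsymbol a})=1+z_{\boldsymbol a}$. These have weights $p_{\boldsymbol a,\boldsymbol\mu}/(2H)$ and biases $1-H^{-1}\sum_{\boldsymbol\mu}p_{\boldsymbol a,\boldsymbol\mu}$. This is the only layer that depends on the data, and its size is at most $\binom{n+K}K+Cn^{2K/5}$.

Passing the $O(n^{2K/5})$ numbers $z_{\boldsymbol a}$ along the second copy of $X$ and forming the products costs at most $Cn^{2K/5+11/10}$ weights. For $K\ge2$, this quantity and the first two terms of (3.8) are $O(n^{K-1/10})$. The two copies of $X$ and the product networks each have depth $O(n/\log n)$. ∎

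## 4 Lower Bounds and Exact Asymptotics

A *construction* assigns a DNN $\Phi^f$ to each $f\in\mathcal A_\rho$. It is *continuous* if the numbers of layers and neurons are fixed and the weights and biases depend continuously on $f$ with respect to $\|\cdot\|_\infty$. The positions of the nonzero weights may depend on $f$.

The next proposition uses the classical arguments for widths [6, 17] and for counting linear pieces [19, 20].

**Proposition 4.1** *Consider a construction with error $\varepsilon=\sup_{f\in\mathcal A_\rho}\|f-\Phi^f\|_\infty$ whose networks have size at most $M$. Let $n\in\mathbb N$ and $N=\binom{n+K}K$.*

*(i) If $\Phi^f$ depends only on $f|_\Gamma$ and $\varepsilon<\rho^{-n}$, then $|\Gamma|\ge N$.*

*(ii) If all $\Phi^f$ have the same hidden layers (at least one) and $\varepsilon<\rho^{-n}$, then $M\ge N-1$.*

*(iii) If the construction is continuous and $\varepsilon\le\rho^{-n}/(2N)$, then $M\ge N$.*

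*(iv) If all $\Phi^f$ have depth at most $D$, then $\varepsilon\ge\frac12\rho^{-2}(M+1)^{-2D}$.*

*Proof* By Lemma 2.1(ii), the ball $\mathcal B=\{p\in\mathbb P_n:\|p\|_\infty\le\rho^{-n}\}$ lies in $\mathcal A_\rho$.

(i) If $|\Gamma|<N$, some $p\in\mathbb P_n$ of norm $\rho^{-n}$ vanishes on $\Gamma$. Then $\Phi^p=\Phi^{-p}$, so $\varepsilon\ge\rho^{-n}$.

(ii) At most $M$ neurons of the last hidden layer are not identically zero. Hence all $\Phi^f$ lie in one linear space $Y$ of dimension at most $M+1$. If $\dim Y<N$, the theorem of Krein, Krasnosel'skii and Milman [17, Chapter II] provides a nonzero $p\in\mathbb P_n$ with $\operatorname{dist}(p,Y)=\|p\|_\infty$. Scaling gives $\varepsilon\ge\rho^{-n}$.

(iii) Choose $N$ points of $\Omega$ that maximize the modulus of the Vandermonde determinant of $\mathbb P_n$. Their Lagrange polynomials are bounded by one, so the interpolation operator $\Pi$ has norm at most $N$. The map $T(p)=\Pi\Phi^p$ is continuous on $\mathcal B$ and satisfies $\|T(p)-p\|_\infty\le\rho^{-n}/2$.

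For $q\in\frac12\mathcal B$, the map $p\mapsto q+p-T(p)$ sends $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point, and so $T(\mathcal B)\supset\frac12\mathcal B$. On the other hand, $\Pi\Phi$ is a locally Lipschitz function of the weights and biases of $\Phi$. These lie in a finite union of subspaces of dimension at most $M$. If $M<N$, then $T(\mathcal B)$ would have measure zero in $\mathbb P_n$, a contradiction.

(iv) Take $f=x_1^2/\rho^2\in\mathcal A_\rho$. Along the $x_1$-axis, each hidden layer multiplies the number of affine pieces by at most $M+1$. So $\Phi^f$ is affine on a segment of length $h\ge2(M+1)^{-D}$, where its error is at least $h^2/(8\rho^2)$. ∎

**Corollary 4.2** *Let $K\ge2$ and $l\in\{0,1\}$. Let $M(\varepsilon)$ be the least size of a continuous construction with $W^{l,\infty}$-error at most $\varepsilon$ on $\mathcal A_\rho$. Then*
$$M(\varepsilon)=\frac{1+o(1)}{K!}\Big(\frac{\log(1/\varepsilon)}{\log\rho}\Big)^K\qquad(\varepsilon\to0).$$

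*Proof* The largest $n$ admissible in Proposition 4.1(iii) satisfies $n\sim\log(1/\varepsilon)/\log\rho$. This gives the lower bound.

With exact data, Theorem 3.8 is a continuous construction of size at most $(1+o(1))n^K/K!$. It reaches error $\varepsilon$ for some $n\sim\log(1/\varepsilon)/\log\rho'$. Letting first $\varepsilon\to0$ and then $\rho'\uparrow\rho$ gives the upper bound. ∎

*Remark 4.3* Proposition 4.1 shows that Theorem 3.4 is sharp. For fixed $K$, an error $C\rho'^{-n}$ requires order $n^K$ samples by (i). With fixed hidden layers it requires order $n^K$ weights by (ii). At any size polynomial in $n$ it requires depth of order $n/\log n$ by (iv).

Taking $n=\lceil K(M+1)^{1/K}\rceil$ in (ii) gives $\varepsilon\ge\exp(-3KM^{1/K}\log\rho)$. The exponent in (3.7) is therefore optimal up to a factor independent of $K$.

Finally, suppose any method has $W^{l,\infty}$-error at most $C\rho'^{-n}\|f\|_\rho+R_l\|f-\breve f\|_\Gamma$. Apply it with $\breve f=0$ to $f=\pm T_k(x_1)$, where $k=\lfloor n\log\rho'/(2\log\rho)\rfloor\ge1$. This gives $R_l\ge k^{2l}-C\rho'^{-n/2}$. The factors $1$ and $n^2$ are thus of optimal order.

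## 5 Conclusions

For holomorphic maps of $K\ge2$ variables, a ReLU DNN with fixed hidden layers attains the accuracy of polynomial approximation in $W^{1,\infty}$ with a bounded number of weights per polynomial coefficient. One construction is optimal in order in its size, depth, number of samples and sensitivity to data errors. If one hidden layer carries the data, asymptotically one weight per coefficient suffices, and no continuous construction needs fewer. The results apply in particular to the analytic Bayesian data-to-prediction maps of [10, Section 5] with at least two observations.

The case $K=1$ is not covered, because the series in (3.6) then diverges. The lower bounds on the size concern fixed hidden layers or continuous weight selection. They do not restrict discontinuous encodings of the data in hidden weights, such as those in [21]. Our constants are large, and we make no claim of practical gains for small $n$.

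## A Construction of the Univariate Cascade

We prove Lemma 3.2. All trigonometric polynomials below are real-valued and $2\pi$-periodic. Let $\alpha_0=2\pi2^{-\beta}$ and $G=2^{(\beta+1)n}$. Since $\beta\ge6$, we have $\alpha_0\le2^{-\beta/2}$.

**Lemma A.1** *There is a linear map $p\mapsto P_0$ from the polynomials of degree at most $n$ to the trigonometric polynomials of degree at most $8n$ such that, if $\|p\|_{L^\infty(0,1)}\le1$,*
$$\|P_0\|_\infty\le8nG,\qquad|P_0(\alpha_0t)-p(t)|\le2G2^{-4\beta n}\quad(0\le t\le1).$$

*Proof* Lemma 2.1(ii) with $K=1$ gives $|p(z)|\le(2|2z-1|+1)^n$ for $z\in\mathbb C$. In the unit disc, $|\arcsin y|\le\pi/2$, because the Taylor coefficients of $\arcsin$ are nonnegative. Hence the function
$$p(\arcsin(y)/\alpha_0)=\sum_{j\ge0}g_jy^j$$
is bounded there by $(2^\beta+3)^n\le G$, and $|g_j|\le G$. Take $P_0(\theta)=\sum_{j<8n}g_j\sin^j\theta$. For $0\le\theta\le\alpha_0$, the omitted terms sum to at most $G\sum_{j\ge8n}2^{-\beta j/2}\le2G2^{-4\beta n}$. ∎

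For an integer $q\ge1$, define the window
$$W_q(\theta)=\sum_{j=0}^{q-1}\binom{2q-1}j\sin^{2j}(\theta/2)\cos^{2(2q-1-j)}(\theta/2).$$

**Lemma A.2** *Let $P$ be a trigonometric polynomial of degree at most $d$. Then*
$$P^\sharp(2\theta)=W_q(\theta)P(\theta)+W_q(\theta+\pi)P(\theta+\pi)\tag{A.1}$$
*defines a trigonometric polynomial $P^\sharp$ of degree at most $d/2+q$. It satisfies*
$$\|P^\sharp\|_\infty\le\|P\|_\infty,\qquad|P^\sharp(2\theta)-P(\theta)|\le2\theta^{2q}\|P\|_\infty.$$

*Proof* The right-hand side of (A.1) has degree at most $d+2q-1$ and contains only even frequencies. By the binomial theorem, $W_q(\theta)+W_q(\theta+\pi)=1$, so (A.1) is a convex combination. Finally, $1-W_q(\theta)\le4^q\sin^{2q}(\theta/2)\le\theta^{2q}$. ∎

*Proof of Lemma 3.2.* We describe three types of steps, assemble them, and then verify (i)–(iii).

**Step 1.** A state is a triple $(u_0,u_1,P)$ of two real numbers and a trigonometric polynomial of degree less than $N/2$, where $N$ is a power of two. We encode $P$ by a vector in $\mathbb C^N=\mathbb R^{2N}$. In *nodal form* this vector consists of the values $P(2\pi j/N)$. In *spectral form* it consists of the Fourier coefficients, indexed by $-N/2<\nu\le N/2$.

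The state represents the function $t\mapsto P(\alpha t)$ on $[0,1]$. The numbers $N$ and $\alpha$ and the form depend only on the position in the cascade, not on the digits.

*Transform steps* have radix one and copy $u_0,u_1$. The fast Fourier transform changes between the two forms in $\log_2N$ such steps. In each, a complex input enters two complex outputs, with coefficients of modulus at most one.

*Folding steps* have radix one, copy $u_0,u_1$, and replace $(P,N,\alpha)$ by $(P^\sharp,N/2,2\alpha)$. They are performed in nodal form. By (A.1), the $j$th new value is a convex combination of the old values with indices $j$ and $j+N/2$.

Both of these types satisfy Definition 3.1.

*Subdivision steps* have radix $r\ge2$ and replace $\alpha$ by $\alpha'=\alpha/r$. Put $y_0=u_0$, $y_r=u_1$, and $y_j=P(j\alpha')$ for $0<j<r$. The matrix $B_i$ maps the state to
$$\big(y_i,\,y_{i+1},\,P(i\alpha'+\cdot\,)\big)\quad(i\text{ even}),\qquad\big(y_{i+1},\,y_i,\,P((i+1)\alpha'-\cdot\,)\big)\quad(i\text{ odd}).$$
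In both cases the new polynomial takes the value $P(\alpha\iota_{r,i}(t))$ at $\alpha't$.

In spectral form, $B_i$ multiplies the Fourier coefficients by unimodular numbers and permutes them. We use the nodal form only if $\alpha'\in(2\pi/N)\mathbb Z$. Then $B_i$ permutes the nodal values, and each $P(j\alpha')$ is one of them.

For $0<j<r$, we define $y_j$ on the whole state space as the real part of the Fourier sum or of the nodal value, respectively. Definition 3.1(b) then holds, with $\lambda_{j/r}$ representing the functional $y_j$. Each real input enters at most two real coordinates of the new polynomial and the two endpoint values, with coefficients in $[-1,1]$. So (a) holds as well.

**Step 2.** Let $N_0$ be the power of two in $(36n,72n]$, and set
$$N_k=2^{-k}N_0,\qquad b_k=\beta3^k,\qquad q_k=\lceil4n3^{-k}\rceil\qquad(k\le\kappa).$$
Since $3^\kappa\le n$, we have $N_k>36$ and $q_k\le5n3^{-k}$. Define $Ep=(p(0),p(1),P_0)$, in nodal form with $N=N_0$ and $\alpha=\alpha_0$.

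Stage $k\ge1$ starts in nodal form with $N=N_{k-1}$ and $\alpha=2\pi2^{-b_{k-1}}$. It consists of the following operations.

1. If $N_{k-1}\le2^{b_k}$, change to spectral form.
2. Apply $\big\lceil(b_k-b_{k-1}+1)/\lceil k/3\rceil\big\rceil$ subdivision steps. Choose their radices as powers of two, each at most $2^{\lceil k/3\rceil}$, with product $2^{b_k-b_{k-1}+1}$. Afterwards $\alpha=\pi2^{-b_k}$.
3. Return to nodal form if it was left.
4. Apply a folding step with $q=q_k$. Afterwards $N=N_k$ and $\alpha=2\pi2^{-b_k}$.

If the first operation is skipped, then $2^{b_k+1}$ divides $N_{k-1}$. Every $\alpha'$ in the second operation is then a multiple of $2\pi/N_{k-1}$, as the nodal form requires.

Only folding changes the degree. By Lemma A.2, the degree $d_k$ after stage $k$ satisfies
$$2^kd_k\le8n+\sum_{j=1}^k2^jq_j\le8n+5n\sum_{j\ge1}(2/3)^j=18n.$$
Thus $d_k<N_k/2$, and the encodings are valid throughout.

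**Step 3.** The radices multiply to $2^{b_\kappa-b_0+\kappa}=2^L$, which is (i).

In stage $k$, all dimensions are at most $2+2N_{k-1}\le cn2^{-k}$. There are at most $3b_k/k+1$ subdivision steps, each of radix at most $2\cdot2^{k/3}$. There is one folding step. The number of transform steps is at most $2\min\{b_k,\log_2N_0\}$, since they occur only if $\log_2N_{k-1}\le b_k$. This proves (iii).

For (ii), let $\|p\|_{L^\infty(0,1)}\le1$. Follow any digit sequence, and let $\iota$ be the composition of the branches used so far. Consider
$$\Delta=\max\Big\{|u_0-p(\iota(0))|,\ |u_1-p(\iota(1))|,\ \max_{0\le t\le1}|P(\alpha t)-p(\iota(t))|\Big\}.$$
Initially $\Delta\le2G2^{-4\beta n}$ by Lemma A.1. Transform and subdivision steps do not increase $\Delta$. No step increases $\|P\|_\infty$, so $\|P\|_\infty\le8nG$ throughout.

Before the folding step of stage $k$ we have $\alpha=\pi2^{-b_k}\le2^{-b_k/2}$. By Lemma A.2, this step increases $\Delta$ by at most
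$$16nG2^{-b_kq_k}\le16nG2^{-4\beta n}.$$
At the end of the cascade, therefore,
$$\Delta\le(2+16n\kappa)G2^{-4\beta n}\le18n^22^n2^{-3\beta n}\le2^{-2\beta n},$$
because $18n^22^n\le2^{6n}\le2^{\beta n}$. ∎
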